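# The Sparsest r-Robust Undirected Networks for Multi-Agent Systems with Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least number $m(N,r)$ of links in an undirected $r$-robust network of $N$ agents. Robustness is the standard topological hypothesis for consensus under Byzantine attacks, but for large networks $m(N,r)$ was known only within a factor of about two. For all $r\ge2$ and $N\ge 2r-1$, it is proved that
$$m(N,r)=\max\left\{\tfrac12r(N+r),\ \tfrac23rN\right\}+O(r^{2/3}N).$$
The error term has the correct order: for fixed $\gamma>0$, sufficiently large $r$ and every $N\ge(3+\gamma)r$, one has $m(N,r)=\frac23rN+\Theta(r^{2/3}N)$. Moreover, as $r\to\infty$, every $r$-robust network with $(\frac23+o(1))rN$ links is nearly bipartite, with about one third of its agents of degree near $2r$ and two thirds of degree near $r$. Exact values are obtained for $N=3r-1$ and $N=3r$.

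## I. Introduction

Multi-agent systems (MASs) coordinate by exchanging data with neighbors, so a few compromised agents can mislead a whole network. Defenses against such agents use redundant links. Since links are costly, it is important to know how much redundancy is needed [1].

Two common kinds of defense rely on the same graph property, $r$-robustness [2]. Mean-subsequence-reduced (MSR) algorithms discard extreme values. They tolerate $F$ Byzantine agents in each neighborhood when the graph is $(2F+1)$-robust [2], and the same hypothesis is used in resilient optimization [3]. Detector-based methods isolate the attackers instead. In the active secure neighbor selection (ASNS) strategy of Gao et al. [4], agents choose their in-neighbors from an undirected $(F+1)$-robust candidate graph, called the pre-discriminative graph.

The minimum communication attained in [4] is that of a spanning tree, and it counts only the links in use. Every candidate link must nevertheless be available. For both kinds of defense, this raises the question of how sparse an undirected $r$-robust graph can be.

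For $r$-connectivity with $r\ge2$, the answer is $\lceil rN/2\rceil$ [5]. Less is known for robustness, which is coNP-complete to verify [6]. Graphs with the fewest nodes were studied in [7]. Lee and Panagou [8], [9] found the fewest links when $N=2r-1$ or $N=2r$, and described the structure of general $r$-robust graphs as an open problem. For $r=2$, results on matching cuts give the lower bound $3(N-1)/2$ [10].

For general $r$ and large $N$, the best previous bounds known to us are about $rN/2$ and $rN$. The first follows from the minimum degree. The second follows by attaching each new agent to $r$ existing ones [2]. Certificates based on the isoperimetric constant [11] also need about $(r-1)N$ links, since some bisection cuts at most about half of the links.

This paper closes that gap. Its contributions are as follows.

1. Every undirected $r$-robust graph with $r\ge2$ has at least $\frac23r(N-1)$ links and at least $\frac12r(N+r-2)$ links. For every $N\ge2r-1$, the larger bound is attained up to $O(r^{2/3}N)$ (Theorem 1). When $r$ and $N/r$ are large, this saves one third of the links of the standard construction.
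2. For large $r$, every $r$-robust graph with nearly $\frac23rN$ links is close to a two-tier network with degrees $2r$ and $r$ (Theorem 2).
3. For $N\ge(3+\gamma)r$ and $r$ large in terms of $\gamma$, an excess of order $r^{2/3}N$ is unavoidable in every $r$-robust graph (Theorem 3). The construction is therefore optimal to second order, up to a constant factor.

Section II collects notation and known tools, and Section III states the problem. Section IV contains the results and proofs. Examples are given in Section V, and Section VI concludes.

## II. Preliminaries

All graphs are simple and undirected. The graph $\mathcal G$ has agent set $V$, with $N$ agents and $M$ links. For a quantity $x_i$ indexed by agents, $x(S)=\sum_{i\in S}x_i$. Table I lists further notation.

**Table I. Notations**

| Symbol | Definition |
|---|---|
| $d_i$ | Degree of agent $i$ |
| $d_S(i)$ | Number of neighbors of $i$ in $S$ |
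| $\sigma_i$ | Surplus degree $d_i-r$ |
| $e(S)$ | Number of links inside $S$ |
| $e(S,T)$ | Number of links between disjoint sets $S$ and $T$ |
| $\tau(S)$ | Number of links with at least one end in $S$ |

For a $d$-regular graph, $\lambda$ denotes the norm of the adjacency matrix on the orthogonal complement of $\mathbf 1$. Two known results are needed.

**Lemma 1** (Stiebitz [12]). *Let $a_i,b_i$ be nonnegative integers such that $d_i\ge a_i+b_i+1$ at every node of a graph. Then its nodes can be partitioned into nonempty sets $A,B$ with $d_A(i)\ge a_i$ on $A$ and $d_B(i)\ge b_i$ on $B$.*

**Lemma 2** ([13], [14]). *There is an absolute constant $C_0\ge1$ such that, for every even $d\ge2$ and every $n>d$, some simple $d$-regular graph on $n$ nodes has $\lambda\le C_0\sqrt d$.*

For $d\le n/2$, a random regular graph has this property with positive probability, by [13] for $d\le n^{2/3}$ and by [14] for larger $d$. For $d>n/2$ one takes complements. Bounded degrees are absorbed in $C_0$, since $\lambda\le d$.

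We also use Khintchine's inequality: independent uniform signs $\varepsilon_j$ satisfy $\mathbb E|\sum_j\varepsilon_jc_j|\ge\frac12(\sum_jc_j^2)^{1/2}$ for all real $c_j$.

## III. Problem Formulation

### A. Network Model

**Definition 1** ($r$-robustness [2]). A nonempty set $S\subseteq V$ is *$r$-reachable* if one of its members has at least $r$ neighbors outside $S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

**Definition 2** (Closed set). A nonempty set $S$ is *closed* if it is not $r$-reachable, that is, if $d_S(i)>\sigma_i$ for all $i\in S$.

Thus $\mathcal G$ is $r$-robust exactly when it has no two disjoint closed sets. Throughout, $r\ge2$ and $N\ge2r-1$. The latter is the condition for an $r$-robust graph to exist [2].

### B. Attack Model

A Byzantine agent may send arbitrary values, possibly different ones to different neighbors. An attack is $F$-local if no agent has more than $F$ Byzantine neighbors. Against such attacks, ASNS assumes $r=F+1$ for its candidate graph [4], while $r=2F+1$ suffices for weighted MSR (W-MSR) [2].

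The objective is to determine $m(N,r)$, the least number of links in an $r$-robust graph on $N$ agents, and to describe the graphs that come close to it.

## IV. Main Results

The analysis has four steps: a lower bound, a matching construction, the structure of nearly optimal graphs, and the second-order lower bound.

### A. Lower Bound on the Number of Links

**Lemma 3** (Peeling). *If $S$ contains no closed set, its members can be deleted one at a time so that each agent $i$, when deleted, has at most $\sigma_i$ neighbors in the current set. Consequently $e(S)\le\sigma(S)$ and $\tau(S)\ge r|S|$.*

*Proof.* A nonempty current set is not closed, so it contains an agent that can be deleted. Summing over the deletions gives $e(S)\le\sigma(S)$. Finally, $\tau(S)=r|S|+\sigma(S)-e(S)$. ∎

The set $V$ is closed. Let $s$ be the smallest size of a closed set.

**Proposition 1.** *If $\mathcal G$ is $r$-robust, then $s\ge r$, every $\sigma_i$ is nonnegative, and*
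$$M\ge r(N-s)+s-1,\tag{1}$$
$$2M\ge r(N+s-2).\tag{2}$$

*Proof.* Let $S$ be a closed set of size $s$. If $s<r$, then $V\setminus S$ is closed as well, a contradiction. Hence $s\ge r\ge2$. No singleton is then closed, so $\sigma_i\ge0$.

The set $V\setminus S$ contains no closed set, so at least $r(N-s)$ links touch it. Every connected component of a closed set is closed. Therefore $S$ is connected and $e(S)\ge s-1$. This proves (1).

For (2), choose a set $U$ of size $s-1$ that minimizes $\tau(U)$. It is not closed, so some $i\in U$ has at least $r$ neighbors outside $U$. Put $T=U\setminus\{i\}$. For each $j\notin T$, minimality gives
$$d_{V\setminus T}(j)=\tau(T\cup\{j\})-\tau(T)\ge\tau(U)-\tau(T)\ge r.$$
Lemma 3 applies to $T$, and so
$$M=\tau(T)+e(V\setminus T)\ge r(s-2)+\tfrac12r(N-s+2).$$
This is (2). ∎

**Remark 1.** Inequality (1) refines the usual edge count for bootstrap percolation. Exchange arguments related to the proof of (2) appear in [12] and [15], and a different swapping argument is used in [9]. Here the two inequalities work together: small closed sets are expensive by (1), and their absence is expensive by (2).

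### B. Construction of Sparse Robust Networks

The networks below have two tiers, whose agents are called *hubs* and *leaves*.

**Algorithm 1: Two-Tier Construction**

*Input:* a $d$-regular base graph on $n$ nodes.

1. For each base node $v$, create one hub $v$ and two leaves $v',v''$.
2. Join $v'$ and $v''$ to the $d$ hubs that are neighbors of $v$ in the base graph.

*Output:* a bipartite graph with $3n$ agents and $2nd$ links.

**Proposition 2.** *Let $d=r+t$ with $t>0$. If the base graph satisfies $t^3\ge4\lambda^2d$, then the output of Algorithm 1 is $r$-robust.*

*Proof.* It suffices to show that every closed set contains more than half of the $2n$ leaves. Leaves have surplus $t$, and hubs have surplus $d+t$. Let a closed set have hubs $X$ and leaves $Y$. Both are nonempty, because each member has a neighbor in the set. Suppose that $|Y|\le n$.

Let $A$ be the adjacency matrix of the base graph. Put $z_v=|Y\cap\{v',v''\}|$ and $u=Az-(d|Y|/n)\mathbf 1$. Then
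$$\|u\|_2^2\le\lambda^2\|z\|_2^2\le2\lambda^2|Y|.$$
For $v\in X$ we have $d+t<d_Y(v)=(Az)_v\le d+u_v$. Hence $u_v>t$, and $d_Y(v)\le 2du_v^2/t^2$ because $t\le d$. Each leaf of $Y$ has more than $t$ neighbors in $X$. Therefore
$$t|Y|<e(X,Y)\le4d\lambda^2|Y|/t^2,$$
which contradicts the hypothesis. ∎

Small networks need links between the hubs.

**Proposition 3.** *Take a graph on $r$ hubs whose second smallest Laplacian eigenvalue is $\mu\ge3r-1-N$. Add $N-r$ leaves, each joined to all hubs. The resulting graph is $r$-robust. In particular, $K_{r,N-r}$ is $r$-robust for $N\ge3r-1$.*

*Proof.* Suppose that there are disjoint closed sets with hubs $X_j$ and leaves $Y_j$, $j=1,2$. Each $X_j$ is nonempty, since a set of leaves is $r$-reachable. At least $\mu|X_j|(1-|X_j|/r)$ links of the hub graph leave $X_j$. So some hub of $X_j$ has at least
$$\mu(1-|X_j|/r)+N-r-|Y_j|$$
neighbors outside $X_j\cup Y_j$. These two numbers sum to at least $\mu+N-r\ge2r-1$. Closedness bounds each of them by $r-1$, a contradiction. ∎

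**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $r\ge2$ and $N\ge2r-1$:*
$$m(N,r)\ge\max\left\{\tfrac12r(N+r-2),\ \tfrac23r(N-1)\right\},\tag{3}$$
$$m(N,r)\le\begin{cases}\frac12r(N+r)+Cr^{3/2},&N\le3r,\\[2pt] \frac23rN+Cr^{2/3}N,&N\ge3r.\end{cases}\tag{4}$$
*Moreover, $m(3r-1,r)=r(2r-1)$ and $m(3r,r)=2r^2$.*

*Proof.* Inequality (2) with $s\ge r$ gives the first bound in (3). Adding (1) and (2) gives the second.

**Case 1) $N\le3r$.** Let $d$ be the least even integer that is at least $3r-N+C_0\sqrt r$. If $d<r$, take the hub graph from Lemma 2, which has $\mu\ge d-C_0\sqrt d\ge3r-N$. Otherwise take $K_r$, which has $\mu=r\ge3r-1-N$. In both cases Proposition 3 gives an $r$-robust graph whose number of links is at most
$$r(N-r)+\tfrac12rd=\tfrac12r(N+r)+O(r^{3/2}).$$

**Case 2) $N\ge3r$.** Put $n=\lfloor N/3\rfloor$. Let $t$ be the least integer such that $t^3\ge16C_0^2r^2$ and $d=r+t$ is even. Then $t=O(r^{2/3})$.

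Suppose that $t\le r$ and $n>d$. Lemma 2 supplies a base graph with $4\lambda^2d\le4C_0^2d^2\le t^3$, so Proposition 2 applies. Join each of the at most two remaining agents to $r$ existing ones. This preserves robustness, because every new closed set restricts to an old closed set. The total is at most $\frac23N(r+t)+2r$.

If $t>r$ or $n\le d$, use $K_{r,N-r}$. It has $\frac23rN+r(N/3-r)$ links, and the last term is at most $tN$ in either case. This proves (4).

For the exact values, $K_{r,N-r}$ gives the upper bounds. When $N=3r-1$, the lower bound follows from (1) if $s=r$ and from (2) if $s\ge r+1$. When $N=3r$, it follows from (1) if $s\le r+1$ and from (2) if $s\ge r+2$. ∎

**Remark 2.** At $N=2r-1$, inequality (3) recovers the sharp bound $\frac32r(r-1)$ of [8], [9]. The hypothesis of Proposition 2 can be checked by one eigenvalue computation, so these networks come with an efficient certificate of robustness.

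### C. Structure of Nearly Optimal Networks

**Lemma 4.** *The agents of an $r$-robust graph can be ordered so that the number $f_i$ of later neighbors of agent $i$ satisfies $f_i\le2\sigma_i+2$.*

*Proof.* Suppose that a nonempty set $U$ has $d_U(i)\ge2\sigma_i+3$ for all $i\in U$. Lemma 1, applied to the graph induced on $U$ with $a_i=b_i=\sigma_i+1$, gives two disjoint closed sets of $\mathcal G$. Hence every nonempty $U$ has an agent with $d_U(i)\le2\sigma_i+2$. Starting from $V$, remove such agents successively. ∎

From now on, fix this order and assume that $\mathcal G$ is $r$-robust with
$$N\ge2r,\qquad M\le\tfrac23rN+kN,\qquad k\ge1.\tag{5}$$
Since $kN/r\ge2$, inequalities (1) and (2) and the identity $\sigma(V)=2M-rN$ give
$$s-2\ge\frac N3-\frac{2kN}r,\qquad s\le\frac N3+\frac{3kN}r,\qquad \sigma(V)\le\frac{rN}3+2kN.\tag{6}$$
The numbers $\xi_i=2\sigma_i+2-f_i$ are nonnegative, and
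$$\xi(V)=3M-2rN+2N\le5kN.\tag{7}$$

**Proposition 4.** *Assume (5), and let $0<\alpha\le\frac1{12}$ and $k\le\alpha r/12$. The set $L_0$ of the last $\lceil\frac23(1-\alpha)N\rceil$ agents satisfies*
$$\sigma(L_0)\le5kN/\alpha,\qquad e(L_0)\le10kN/\alpha.$$

*Proof.* By (6), $|L_0|\ge s$ and $s-2\ge(1-\alpha/2)N/3>0$. Each subset $Y\subseteq L_0$ of size $s-1$ satisfies $e(Y)\le\sigma(Y)$ by Lemma 3. Averaging over these subsets gives
$$e(L_0)\le\frac{|L_0|-1}{s-2}\,\sigma(L_0)\le\frac{2(1-\alpha)}{1-\alpha/2}\,\sigma(L_0)\le(2-\alpha)\sigma(L_0).$$
Since $L_0$ is a final segment of the order, $f(L_0)=e(L_0)$. Thus (7) gives $2\sigma(L_0)-e(L_0)\le5kN$. The two inequalities imply both claims. ∎

**Theorem 2.** *Let $N\ge2r$ and $r^{-1/2}\le\alpha\le\frac1{12}$. Every $r$-robust graph with at most $(\frac23+\alpha^2)rN$ links has a partition $V=H\cup L$ such that $\big||L|-\frac23N\big|\le\alpha N$ and each of*
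$$e(H),\qquad e(L),\qquad\sum_{i\in H}|d_i-2r|,\qquad\sum_{i\in L}|d_i-r|$$
*is at most $12\alpha rN$.*

*Proof.* Apply Proposition 4 with $k=\alpha^2r$, and put $L=L_0$. This gives the claims about $L$. Next,
$$e(H)=M-r|L|-\sigma(L)+e(L)\le\left(\alpha^2+\tfrac23\alpha+10\alpha\right)rN\le11\alpha rN.$$
Finally, $d_i-2r=\xi_i-2-(d_i-f_i)$. The numbers $d_i-f_i$ sum to $e(H)$ over the initial segment $H$. By (7),
$$\sum_{i\in H}|d_i-2r|\le7kN+e(H)\le12\alpha rN.\qquad∎$$

**Remark 3.** The first agent in Lemma 4 has degree at least $2r-2$. A regular $r$-robust graph therefore needs at least $(r-1)N$ links, so unequal degrees are essential for the saving.

### D. Optimality of the Second-Order Term

The exponent $2/3$ has a simple informal explanation. A small set of hubs can combine with those leaves to which it has unusually many links. If a typical leaf sees about $k$ of these hubs, this choice gains about $r/\sqrt k$ neighbors per hub. An excess of $k$ links per agent offsets the gain only when $k$ is at least of order $r^{2/3}$.

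The proof below applies to every graph, without an expansion assumption. It introduces a score that grows when sets of hubs are merged, and shows that robustness limits this growth.

Fix $0<\gamma\le1$ and put $\alpha=\gamma/100$. Assume (5), together with
$$N\ge(3+\gamma)r,\qquad k\le\alpha r/12.\tag{8}$$
Put $\kappa=15k/\alpha^2$. Obtain $L$ from the set $L_0$ of Proposition 4 by discarding the agents with $\sigma_i>\kappa$. At most $\alpha N/3$ agents are discarded. Write
$$\ell=|L|,\qquad H=V\setminus L,\qquad y=s-1,\qquad p=y/\ell.$$
Since $\alpha N\ge36$, Proposition 4 and (6) yield
$$\left(\tfrac23-\alpha\right)N\le\ell\le\tfrac23N,\quad \left|y-\tfrac N3\right|\le\tfrac{\alpha N}4,\quad 0.49\le p\le0.52,\quad e(L)\le\kappa N.\tag{9}$$
Set
$$J=160^2,\qquad b=10\kappa\ell,\qquad \eta=\frac{\gamma}{240J\sqrt\kappa},\qquad \nu_0=\eta Jb=\frac{\gamma\sqrt\kappa\,\ell}{24}.$$
Note that $\eta\le\alpha\le0.01$ and $\kappa\ge k\ge1$. For $h\in H$, define
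$$a_h=d_L(h),\qquad w_h=(p+\eta)a_h-\sigma_h.$$
Call $h$ *favorable* if $w_h\ge\theta$, where $\theta=2Jb/y$.

A favorable agent satisfies $\theta\le w_h\le a_h$ and $\sigma_h\le0.53a_h$. Since $\sigma_h\ge a_h-r$ and $w_h>0$, it also satisfies
$$\frac{a_h}\ell\le\frac r{\ell-y-\eta\ell}\le\frac1{(3+\gamma)(\frac13-3\alpha)}\le1-\frac\gamma6.\tag{10}$$

For a set $X$ of favorable agents, define a vector $u_X\in\mathbb R^L$ and a score $\nu(X)$ by
$$u_X(i)=d_X(i)-a(X)/\ell,\qquad \nu(X)=\|u_X\|_1+w(X).$$
The entries of $u_X$ sum to zero, and $u_X$ is additive over disjoint unions. Also $0\le\nu(X)\le3a(X)$. For every $Y\subseteq L$ of size $y$,
$$e(X,Y)-\sigma(X)=u_X(Y)+w(X)-\eta a(X)\le\nu(X).\tag{11}$$

The next lemma uses the classical random-choice method for discrepancy lower bounds; see, for example, [16].

**Lemma 5** (Growth). *All sets below consist of favorable agents.*

*(a) If $X_1,\dots,X_n$ are disjoint, then the union $X$ of some subfamily satisfies $\nu(X)\ge\frac1{8\sqrt n}\sum_j\nu(X_j)$.*

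*(b) If $a(Z)>b$, then some $X\subseteq Z$ satisfies $a(X)\le b$ and $\nu(X)\ge\nu_0$.*

*Proof.* Apply Khintchine's inequality to each coordinate of $\sum_j\varepsilon_ju_{X_j}$. Every signed sum is the difference of the vectors of two unions. Hence some union $X$ satisfies
$$\|u_X\|_1\ge\frac14\sum_{i\in L}\Big(\sum_ju_{X_j}(i)^2\Big)^{1/2}.\tag{12}$$
By the Cauchy–Schwarz inequality, this is at least $\frac1{4\sqrt n}\sum_j\|u_{X_j}\|_1$. The union of all the sets has score at least $\sum_jw(X_j)$. The better of these two unions proves (a).

For (b), delete agents from $Z$ until $b-\ell<a(Z)\le b$. The mean of $d_Z$ on $L$ then exceeds $9\kappa$. If $d_Z(i)<4\kappa$ on at least half of $L$, then $\|u_Z\|_1\ge\frac52\kappa\ell\ge\nu_0$.

Otherwise, apply (12) to the singletons of $Z$. By (10), $u_{\{h\}}(i)\ge\gamma/6$ whenever $h$ and $i$ are adjacent. Thus some $X\subseteq Z$ satisfies
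$$\|u_X\|_1\ge\frac14\cdot\frac\ell2\cdot\frac\gamma6\cdot2\sqrt\kappa=\nu_0.\qquad∎$$

The absence of small closed sets gives a bound in the opposite direction.

**Lemma 6** (Shrinking). *Let $X$ be a set of favorable agents with $b<a(X)\le Jb$. Then some $X'\subseteq X$ satisfies $a(X')\le b$ and*
$$\nu(X')\ge\Lambda,\qquad\text{where }\Lambda=\tfrac15\nu(X)-\nu_0.$$

*Proof.* **Step 1) Choosing the leaves.** Let $z$ be the sign vector of $u_X$, and let $\bar z$ be its mean. The vector $p\mathbf 1+\frac15(z-\bar z\mathbf 1)$ lies in $[0,1]^L$ and has sum $y$. It is therefore a convex combination of indicator vectors of $y$-element sets. Its inner product with $u_X$ is $\frac15\|u_X\|_1$. So some $Y\subseteq L$ of size $y$ has $u_X(Y)\ge\frac15\|u_X\|_1$.

We have $|X|\le a(X)/\theta\le y/2$. Obtain $Y_0$ by removing from $Y$ the $|X|$ agents with the fewest neighbors in $X$. The number of links to $X$ that are lost is at most
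$$|X|a(X)/y\le|X|\theta/2\le w(X)/2.$$
By the identity in (11),
$$e(X,Y_0)-\sigma(X)\ge\tfrac15\|u_X\|_1+\tfrac12w(X)-\eta Jb\ge\Lambda.$$

**Step 2) Peeling.** The set $X\cup Y_0$ has $y<s$ members, so Lemma 3 applies to it. For the current set $X'\cup Y'$, with $X'\subseteq X$ and $Y'\subseteq Y_0$, consider
$$e(X',Y')-\sigma(X')-\kappa|Y'|.$$
Since $\sigma_i\le\kappa$ on $L$, this quantity never decreases during the peeling. It is zero at the end, so it is never positive.

Take the first moment at which $a(X')\le b$. Then $a(X')>b-\ell\ge9\kappa\ell$. Put $q=y-|Y'|$, so that at most $q$ leaves have been peeled. It follows that
$$\Lambda-\kappa q\le e(X',Y')-\sigma(X')\le\kappa\ell.\tag{13}$$

**Step 3) Refilling.** The right inequality of (13) and $\sigma(X')\le0.53a(X')$ imply
$$e(X',L\setminus Y')\ge0.47a(X')-\kappa\ell\ge\kappa\ell.$$
Thus the agents of $L\setminus Y'$ have on average at least $\kappa$ neighbors in $X'$. Add to $Y'$ the $q$ of them with the most such neighbors. The resulting set $Y''$ has size $y$, and the left inequality of (13) gives $e(X',Y'')-\sigma(X')\ge\Lambda$. Now (11) yields $\nu(X')\ge\Lambda$. ∎

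**Theorem 3.** *For every $\gamma>0$, there are $c_\gamma>0$ and $r_\gamma$ such that, for all $r\ge r_\gamma$ and $N\ge(3+\gamma)r$,*
$$\tfrac23rN+c_\gamma r^{2/3}N\le m(N,r)\le\tfrac23rN+Cr^{2/3}N.$$

*Proof.* The upper bound is (4). For the lower bound, we may assume $\gamma\le1$. Take an $r$-robust graph and put $k=\max\{1,M/N-\frac23r\}$. We show that $k\ge c_\gamma r^{2/3}$. This suffices once $r$ is large enough that $c_\gamma r^{2/3}>1$.

If $k>\alpha r/12$, the claim holds for any $c_\gamma\le\alpha/12$. So assume (8). We estimate $w(H)$ from both sides.

**Upper estimate.** Partition the favorable agents greedily into sets $X_1,\dots,X_n$. At step $j$, choose among the remaining agents a nonempty set $X_j$ of maximum score subject to $a(X_j)\le b$. Singletons are always allowed, so the process uses every favorable agent. The scores $\nu_j=\nu(X_j)$, $j\ge1$, are nonincreasing, and $\nu_1\le3b$. We claim that
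$$\nu_{j+J}\le\tfrac12\nu_j\qquad(1\le j\le n-J).\tag{14}$$

By Lemma 5(a), the union $X$ of some of $X_j,\dots,X_{j+J-1}$ satisfies
$$\nu(X)\ge\tfrac18\sqrt J\,\nu_{j+J}=20\nu_{j+J},\qquad a(X)\le Jb.$$
All agents of $X$ were available at step $j$. If $a(X)\le b$, then $\nu_j\ge\nu(X)$, and (14) follows. Otherwise, Lemma 5(b) gives $\nu_j\ge\nu_0$, while Lemma 6 gives $\nu_j\ge4\nu_{j+J}-\nu_0$. Adding these inequalities proves (14).

It follows that $\sum_{j\ge1}w(X_j)\le\sum_{j\ge1}\nu_j\le6Jb\le60J\kappa N$. Every other agent of $H$ has $w_h<\theta=20J\kappa/p\le41J\kappa$. Hence
$$w(H)\le101J\kappa N.\tag{15}$$

**Lower estimate.** All degrees are at least $r$, so (9) gives $a(H)\ge r\ell-2\kappa N$. Using (6),
$$w(H)=(p+\eta)a(H)-\sigma(H)\ge ry+\eta r\ell-2\kappa N-\sigma(V)\ge\tfrac12\eta rN-6\kappa N.\tag{16}$$

Inequalities (15) and (16) give $\eta r\le204J\kappa$, and therefore
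$$\gamma r\le5\cdot10^4J^2\kappa^{3/2}.$$
Since $\kappa=15k/\alpha^2$ and $\alpha=\gamma/100$, this gives $k\ge c_\gamma r^{2/3}$ for a positive constant that depends only on $\gamma$. ∎

**Remark 4.** The assumption $\gamma>0$ cannot be dropped, because $m(3r,r)$ equals $\frac23rN$ exactly. It enters through (10), which prevents a favorable hub from being adjacent to almost all leaves.

## V. Examples and Discussions

### A. Link Counts for Small Networks

Table II compares the results with the minimum-degree bound and with the attachment construction. The latter starts from an optimal graph on $2r$ agents, which has $\lfloor(r(3r-2)+2)/2\rfloor$ links [9], and adds $r$ links for each further agent.

**Table II. Numbers of links**

| $r$ | $N$ | Lower bound $rN/2$ | Attachment construction | $m(N,r)$ |
|---|---|---|---|---|
| 3 | 8 | 12 | 17 | 15 |
| 3 | 10 | 15 | 23 | 20 or 21 |
| 20 | 60 | 600 | 981 | 800 |

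The second row has the parameters of the example in [4]. There $K_{3,7}$ gives the upper bound. The lower bound follows from (1) if $s\le4$ and from (2) if $s\ge5$.

### B. Comparison with Existing Designs

Let $F$ and $N/F$ tend to infinity. The sparsest candidate graph that meets the hypothesis of ASNS has $(\frac23+o(1))FN$ links, compared with $(1+o(1))FN$ for the attachment construction. The sparsest $(2F+1)$-robust graph for W-MSR has $(\frac43+o(1))FN$ links, compared with $(2+o(1))FN$. For large $r$ and $N\ge3r$, robustness costs asymptotically $4/3$ times as many links as connectivity of the same order.

These conclusions have three limits.

- The lower bounds concern robustness, which is a sufficient condition for these protocols. A particular protocol may succeed on a graph that fails the condition.
- The saving uses links in both directions. A directed $r$-robust graph with $r\ge2$ has minimum in-degree at least $r$, and hence at least $rN$ arcs.
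- The constants have not been optimized. With a base graph satisfying $\lambda\le2\sqrt d$, Proposition 2 improves on $r$ links per agent once $r$ is in the hundreds. For example, $d=1000$ gives $748$-robustness with fewer than $667$ links per agent.

## VI. Conclusion

The least number of links in an undirected $r$-robust network was determined up to a relative error $O(r^{-1/3})$, uniformly in the number of agents. For $N\ge(3+\gamma)r$ and large $r$, it is $\frac23rN+\Theta(r^{2/3}N)$, and every nearly optimal network is close to a two-tier one. The constant in the second-order term and the exact link density for fixed small $r$ remain to be determined.
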